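\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Finite sample performance of linear regression under stationary noise:\\
an unknown covariance costs only a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In correlated noise, an estimator that knows the noise covariance can need far fewer samples than least squares. The covariance is rarely known, and the classical guarantees for learning it from the same record are asymptotic and require a regular spectrum. We prove a finite sample guarantee that holds for every spectrum. For a Gaussian mixing matrix, a single estimator reaches $L_\infty$ error $r$ with probability $1-\eps$ using at most an absolute constant times the number of samples needed by the best estimator that knows the covariance. The constant is the same for all $r$, all $\eps\le1/4$, all dimensions $p$ and all stationary Gaussian noises, including those with spectral lines, spectral gaps or long memory. When $\log(1/\eps)=O(p)$, the result also holds for bounded i.i.d.\ mixing matrices and is attained by a geometrically convergent iteration. We give a formula for the required number of samples, and the upper bounds extend to filtered sub-Gaussian martingale differences. With a constant regressor, no finite factor suffices.
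\end{abstract}

\section{Introduction}
\subsection{Related Work}
A receiver often has to estimate a linear model from a short training record that is corrupted by interference. Its designer needs to know how many samples keep every coordinate of the error below $r$ with probability $1-\eps$. Krikheli and Leshem \cite{KL} posed this question for correlated noise with unknown covariance, partly in order to assess what is lost by using least squares. They studied least squares under sub-Gaussian martingale difference noise and gave a bound of order $r^{-2}\log(p/\eps)$. Other finite sample analyses of least squares include \cite{HKZ} for independent data and \cite{ZTPM} for mixing data. Martingale differences are uncorrelated, whereas filtered interference is colored. In colored noise, generalized least squares (GLS) with the true covariance can beat least squares by an unbounded factor.

That GLS can be imitated without knowing the covariance goes back to Hannan \cite{Hannan} and Amemiya \cite{Amemiya}. Hidalgo and Robinson \cite{HR} treated long memory. These are limit theorems for a fixed dimension and a fixed spectral density, under positivity and regularity conditions. They do not say whether adaptation is possible at the sample size at which GLS succeeds. The finite sample rule of Reed, Mallett and Brennan \cite{RMB} holds for every nonsingular Gaussian covariance, but it uses independent, signal-free copies of the noise vector. The APES method \cite{LS} uses overlapping windows of a single record, as we do.

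A related literature recovers an unknown sum of sinusoids with no frequency separation, either in white noise \cite{Ostrovskii} or from Gaussian projections \cite{CQXY}. Those guarantees carry logarithmic factors and concern signals of low Hankel rank. Our objective function, the smoothed log-determinant of a Hankel matrix, is a known surrogate for that rank \cite{FHB}. K\"ummerle and Mayrink Verdun \cite{KM} minimize it by reweighting with a decreasing smoothing parameter and prove that the objective does not increase. A stagewise analysis of reweighting appears in robust regression \cite{MGJK}. For unstructured matrices, the superharmonicity of negative powers of $\det(X^TX)$ was used by Matsuda and Komaki \cite{MK}. We will need a Hankel version of this property.

\subsection{Contribution}
We determine the number of samples needed under each stationary Gaussian noise, up to a constant factor, and show that it is the same whether or not the covariance is known. To our knowledge, no such guarantee over all spectra was available, even with logarithmic losses. The main difficulty is that the estimator must learn a filter whose length is proportional to the record. At that length the covariance cannot in general be estimated consistently. We avoid estimating it by means of a deterministic inequality for Hankel matrices, Lemma~\ref{lem:hankel}, which limits how much the fitted filter can overfit, whatever the noise sequence is.

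\section{Problem formulation}
The observations are
\begin{equation}\label{eq:model}
x=A\theta_0+v,
\end{equation}
where the mixing matrix $A\in\R^{N\times p}$ is random and observed, $\theta_0\in\R^p$ is unknown, and $v\in\R^N$ is noise. Given $r>0$ and $0<\eps\le1/4$, we want
\begin{equation}\label{eq:goal}
\PP\big(\norm{\hat\theta-\theta_0}_\infty>r\big)\le\eps\qquad\text{for all }\theta_0\in\R^p .
\end{equation}
Put $L=\log(p/\eps)$. We write $|\cdot|$, $\norm{\cdot}$ and $\norm{\cdot}_F$ for the Euclidean, spectral and Frobenius norms, and $\ip XY=\tr X^TY$.

\begin{defin}\leavevmode
\begin{enumerate}
\item A \emph{stationary covariance} $\Sigma$ is the family of $k\times k$ Toeplitz covariance matrices $\Sigma_k$, $k\ge1$, of a real stationary sequence. They may be singular. For $0<s<s'$ let
\[
d_k(s)=s\tr(\Sigma_k+sI)^{-1},\qquad
J_k(s,s')=\log\frac{\det(\Sigma_k+s'I)}{\det(\Sigma_k+sI)}=\int_s^{s'}d_k(y)\,\frac{dy}{y}.
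\]
\item The \emph{oracle sample size} $N^*(r,\eps)$ is the least $N$ at which some estimator, allowed to depend on $\Sigma$, satisfies \eqref{eq:goal} for $v\sim\mathcal N(0,\Sigma_N)$.
\item For $u\in\R^M$, a window length $m$ and $n=M-m+1\ge m$, let $H(u)=(u_{i+j-1})\in\R^{n\times m}$. The adjoint $H^*$ sums a matrix along its antidiagonals. The matrices $E_t=H(e_t)$ satisfy
\begin{equation}\label{eq:basic}
\sum_tE_t^TE_t=nI,\qquad\sum_tE_tE_t^T=mI,\qquad\text{and}\qquad\norm{H(u)}_F\le\sqrt m\,|u| .
\end{equation}
\end{enumerate}
\end{defin}

\begin{remark}
The quantity $d_k(s)$ is a smoothed count of the eigenvalues of $\Sigma_k$ below $s$. It is continuous and nondecreasing in $s$, and $d_k(s)/s$ is nonincreasing. A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block, so $d_{k+k'}\ge d_k+d_{k'}$. Hence, for every positive integer $j$,
\begin{equation}\label{eq:super}
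d_m\ge j\,d_k\quad\text{and}\quad J_m\ge j\,J_k\qquad\text{whenever }m\ge jk .
\end{equation}
\end{remark}

We use two estimators. Neither depends on $\Sigma$.

\begin{defin}[Iterative estimator]
The \emph{basic iteration} takes $M$ samples $(x,A)$ and a number $\ell\ge1$. It uses constants $K\in\mathbb N$, $D\ge1$ and $\rho\in(0,1)$ that are fixed in Lemmas~\ref{lem:design} and~\ref{lem:step}. Let $m=\lfloor M/K\rfloor$ and $T=D(p+\ell)m/n$. Start from $\theta^{(0)}=0$ and $\lambda_0=4|x|^2/\rho^2$. At step $k$ compute
\[
X_k=H(x-A\theta^{(k)}),\qquad R_k=(X_k^TX_k+\lambda_kI)^{-1}.
\]
If $\lambda_k\tr R_k<4T$, output $\theta^{(k)}$. Otherwise set
\begin{equation}\label{eq:update}
\theta^{(k+1)}=\theta^{(k)}+\frac{A^TH^*(X_kR_k)}{n\tr R_k},\qquad\lambda_{k+1}=\lambda_k/2 .
\end{equation}
If the iteration never stops, output its limit. Output $0$ if $x=0$ or if there is no limit.

The \emph{iterative estimator} takes $\ell=\log(2(p+1)/\eps)$ and splits the record into two consecutive halves of length $M=\lfloor N/2\rfloor$. The basic iteration on the first half gives $\tilde\theta$. For each $i$, run the basic iteration on the second half, with response $x-A\tilde\theta$ and with column $i$ as the only regressor, and add the output to $\tilde\theta_i$.
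\end{defin}

\begin{defin}[Determinant estimator]\label{def:det}
Let $M=N$, $m=\lfloor N/14\rfloor$, and
\[
F_s(u)=\log\det\big(\tfrac1nH(u)^TH(u)+sI\big),\qquad\kappa=r^2\,\frac{p+L}{L},\qquad s_*=\frac{\kappa e^{-L}}8 .
\]
Output the coordinatewise median of the density $\pi(\theta)\propto\exp(-F_{s_*}(x-A\theta)/4)$ on $\R^p$, or $0$ if this function is not integrable.
\end{defin}

\section{Main Result}
Our assumptions are as follows.
\begin{enumerate}[label=\bfseries A\arabic*:]
\item The entries of $A$ are i.i.d.\ with mean $0$ and variance $1$. They are either bounded in absolute value by $\alpha$, or Gaussian, in which case we put $\alpha=1$.
\item The noise $v$ is independent of $A$.
\item There is a stationary covariance $\Sigma$ such that every vector $V$ of $k$ consecutive noise samples satisfies $\E e^{b^TV}\le e^{b^T\Sigma_kb/2}$ for all $k$ and all $b\in\R^k$.
\end{enumerate}
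Every centered stationary Gaussian sequence satisfies A3 with its own covariance. A conditionally $\delta$-sub-Gaussian martingale difference sequence satisfies it with $\Sigma_k=\delta^2I$. The assumption is preserved by finite impulse response filtering and by independent sums, with $\Sigma$ transformed as a covariance would be. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$.

\begin{thm}[\textbf{Main Theorem}]\label{thm:main}
Assume A1--A3. Let $\kappa=r^2(p+L)/L$ and
\begin{equation}\label{eq:N}
N(r,\eps)=\min\big\{k:\ d_k(s)\ge p\ \text{ and }\ J_k(s,\kappa)\ge L\ \text{ for some }0<s<\kappa\big\}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Let $A$ be Gaussian. There are absolute constants $c,C$ and an estimator depending only on $(x,A,r,\eps)$ such that, for every $\Sigma$,
\[
\text{\eqref{eq:goal} holds for all }N\ge C\,N(r,\eps),\qquad\text{while}\qquad N^*(r,\eps)\ge c\,N(r,\eps).
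\]
In particular, $(C/c)\,N^*(r,\eps)$ samples suffice without knowledge of $\Sigma$.
\item If $L\le\beta p$, the same holds for every design in A1, with the iterative estimator and with constants depending only on $\alpha$ and $\beta$.
\end{enumerate}
\end{thm}

The upper bound in (ii) comes from the following estimate, which has no restriction on $L/p$.

\begin{thm}\label{thm:iter}
Assume A1--A3 and let $m=\lfloor N/(2K)\rfloor$. For every $s>0$ with $d_m(s)\ge C(p+L)$, the iterative estimator satisfies, with probability at least $1-\eps$,
\[
\norm{\hat\theta-\theta_0}_\infty^2\le\frac{CL}{\tr(\Sigma_m+sI)^{-1}} .
\]
\end{thm}

\subsection{Discussion}
For $L\le\beta p$, taking $s=\kappa/2$ and using \eqref{eq:super} shows that
\begin{equation}\label{eq:simple}
N(r,\eps)\asymp\min\{k:\ d_k(\kappa)\ge p\}.
\end{equation}
Thus one must sample until the noise has, in the smoothed count, $p$ directions of variance below $\kappa$. If the noise has a spectral density $f$, Szeg\H{o}'s theorem shows that, for fixed $s$ and large $N$, the bound of Theorem~\ref{thm:iter} is of order $L/N$ times the harmonic mean of $f+s$. The error of least squares is governed by the arithmetic mean of $f$.

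One step of \eqref{eq:update} costs $O(N^3+Np)$ arithmetic operations. The proof shows that the squared error of the basic iteration at step $k$ is at most $2^{2-k}|x|^2/n$. The determinant estimator is used only when $L$ exceeds a large multiple of $p$, and we make no claim about its running time.

We first prove the auxiliary lemmas, beginning with the inequality on which both estimators rest.

\begin{lemma}\label{lem:hankel}
Let $u\in\R^M$, $\lambda>0$, $U=H(u)$ and $R=(U^TU+\lambda I)^{-1}$. Then
\[
\sum_{t=1}^M\norm{R^{1/2}U^TE_tR^{1/2}}_F^2\le3m\tr R .
\]
\end{lemma}
The obvious bound is $n\tr R$. The lemma gains a factor $3m/n$ for every sequence $u$.
\begin{proof}
Let $P=URU^T$, so that $0\preceq P\preceq I$ and the sum equals $\sum_t\tr(E_t^TPE_tR)$. For $1-m\le q\le n-1$, let $W_q\in\R^{n\times m}$ have ones at those positions $(q+j,j)$ that lie in the matrix, and zeros elsewhere. Then $E_{q+m}=W_q\Gamma$, where $\Gamma$ reverses the order of the $m$ coordinates. The $(i,j)$ entry of $\sum_qW_q^TPW_q$ is the sum of the whole diagonal of $P$ with offset $j-i$. This matrix is therefore symmetric Toeplitz, and conjugation by $\Gamma$ leaves it unchanged. So our sum equals $\sum_q\tr(W_q^TPW_qR)$.

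Each of the $2(m-1)$ terms with $q<0$ or $q>n-m$ is at most $\tr R$. For the other $q$, the square matrix $S_q=W_q^TU=(u_{q+i+j-1})_{i,j\le m}$ is symmetric. Hence
\[
\tr(W_q^TPW_qR)=\tr(S_qRS_qR)\le\norm{S_qR}_F^2 .
\]
Each row of $U$ occurs in at most $m$ of the $S_q$, so these terms add up to at most $m\norm{UR}_F^2\le m\tr R$.
\end{proof}

The next lemma passes from the observed noise to $\Sigma$. It is one-sided, which is why it needs no mixing.

\begin{lemma}\label{lem:noise}
Assume A3 and let $\hat G=H(v)^TH(v)/n$. Let $\varphi(y)=s/(y+s)$ or $\varphi(y)=\log\frac{y+s'}{y+s}$, where $0<s<s'$. Then
\[
\E\exp\big(-\tfrac14\tr\varphi(\hat G)\big)\le\exp\big(-\tfrac18\tr\varphi(\Sigma_m)\big).
\]
\end{lemma}
\begin{proof}
Both functions are convex and decreasing on $[0,\infty)$ and satisfy $-y\varphi'(y)\le\min\{1,\varphi(y)\}$. For the second one this follows from $-y\varphi'(y)\le1-e^{-\varphi(y)}$. Let $(\sigma_i,b_i)$ be orthonormal eigenpairs of $\Sigma_m$, let $w_i=-\sigma_i\varphi'(\sigma_i)\in[0,1]$, and let $B=-\varphi'(\Sigma_m)$. Jensen's inequality and the tangent at $\sigma_i$ give
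\[
\tr\varphi(\hat G)\ge\sum_i\varphi(b_i^T\hat Gb_i)\ge\tr\varphi(\Sigma_m)+\sum_iw_i-\tr B\hat G .
\]
For a window $V$ of length $m$ and an independent $g\sim\mathcal N(0,I_m)$, A3 gives
\begin{equation}\label{eq:quad}
\E e^{V^TBV/4}=\E e^{g^TB^{1/2}V/\sqrt2}\le\E e^{g^TB^{1/2}\Sigma_mB^{1/2}g/4}=\prod_i(1-w_i/2)^{-1/2}\le e^{\frac38\sum_iw_i}.
\end{equation}
Since $\hat G$ is an average of matrices $VV^T$, convexity gives the same bound for $\E e^{\tr(B\hat G)/4}$. Combine the two displays and use $w_i\le\varphi(\sigma_i)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $n\ge13m$ and $z\sim\mathcal N(0,I_M)$. For all $u\in\R^M$ and $s,y>0$,
\[
\E\exp\big(-\tfrac14F_s(u+\sqrt y\,z)\big)\le\exp\big(-\tfrac14F_{s+y/2}(u)\big).
\]
\end{lemma}
\begin{proof}
Let $U=H(u)$, $R=(U^TU+nsI)^{-1}$ and $B_t=R^{1/2}U^TE_tR^{1/2}$. Differentiation gives
\[
\partial_sF=n\tr R,\qquad\nabla F=2H^*(UR),\qquad\partial_{u_t}^2F=2\tr(E_t^TE_tR)-\norm{B_t+B_t^T}_F^2 .
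\]
By \eqref{eq:basic} and Lemma~\ref{lem:hankel}, $|\nabla F|^2\le4m\tr R$, and the Laplacian satisfies $\nabla^2F\ge(2n-12m)\tr R$. Thus $q_s=e^{-F_s/4}$ satisfies
\[
\nabla^2q_s=q_s\big(\tfrac1{16}|\nabla F|^2-\tfrac14\nabla^2F\big)\le-\tfrac14(2n-13m)\,q_s\tr R\le\partial_sq_s .
\]
Let $W$ be a standard Brownian motion in $\R^M$. By It\^o's formula, the bounded process $q_{s+(y-t)/2}(u+W_t)$, $0\le t\le y$, is a supermartingale. Compare its expectations at $t=y$ and $t=0$.
\end{proof}

In the next three lemmas, $v\in\R^M$ is an \emph{arbitrary fixed vector}, $A$ satisfies A1, and $m,n,T$ are those of the basic iteration. With $U=H(v)$ and $G=U^TU$, put
\[
Q_\lambda=\lambda(G+\lambda I)^{-1},\qquad P_\lambda=U(G+\lambda I)^{-1}U^T,\qquad\Phi_\lambda=\sqrt\lambda\,U(G+\lambda I)^{-1}.
\]
Also put $\tau(\lambda)=\tr Q_\lambda$ and $Y_w=H(Aw)/\sqrt n$. In the semidefinite order, $Q_\lambda$ increases and $P_\lambda$ decreases with $\lambda$. All three matrices extend continuously to $\lambda\in[0,\infty]$.

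We use the following form of Gaussian concentration and of Talagrand's convex concentration inequality \cite[Section~5.2]{Vershynin}. If $f\ge0$ is convex and $1$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{eq:conc}
\PP\big(|f(A)-(\E f(A)^2)^{1/2}|>y\big)\le Ce^{-cy^2}.
\end{equation}

\begin{lemma}\label{lem:design}
There is $C_1\ge1$, depending only on $\alpha$, with the following property. Let $0<\eta<1/10$ and $\rho=\eta^2/C_1$, and let $K,D$ be large enough in terms of $\alpha,\eta$. With probability at least $1-e^{-\ell}/2$, for all unit vectors $w$ and all $\lambda$ with $\tau=\tau(\lambda)\ge T$:
\begin{enumerate}[label=(\alph*)]
\item $\big|\norm{Y_wQ_\lambda^{1/2}}_F^2-\tau\big|\le\eta^2\tau$;
\item $\norm{P_\lambda^{1/2}Y_wQ_\lambda^{1/2}}_F\le2\eta\sqrt\tau$;
\item $Y_w=Y'+Y''$ for some matrices with $\norm{Y'Q_\lambda^{1/2}}\le C_1/\eta$ and $\norm{Y''}_F\le\eta\sqrt\tau$;
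\item $|\ip{Y_w}{\Phi_\lambda}|\le\eta\rho\tau$.
\end{enumerate}
\end{lemma}
Part (c) replaces a bound on $\norm{Y_w}$, which would cost a logarithmic factor.
\begin{proof}
Let $\zeta=\eta^2/4$ and $T_j=(1+\zeta)^jT$ for $j\ge0$. Fix a $1/4$-net of the unit sphere with at most $9^p$ points. Consider a nonempty interval $[\lambda_-,\lambda_+]=\{\lambda\in[0,\infty]:T_j\le\tau(\lambda)\le T_{j+1}\}$. For this interval and each net point we impose five events, each with failure probability at most
\begin{equation}\label{eq:fail}
C\exp(-c'nT_j/m)=C\exp\big(-c'D(p+\ell)(1+\zeta)^j\big),
\end{equation}
where $c'>0$ depends only on $\alpha$ and $\eta$. For large $D$, these probabilities sum over the net and over $j$ to at most $e^{-\ell}/2$. The map $A\mapsto Y_w$ is linear and $\sqrt{m/n}$-Lipschitz. So, by \eqref{eq:conc}, a nonnegative convex $1$-Lipschitz function of $Y_w$ deviates from its root mean square by a given multiple of $\sqrt{T_j}$ with probability of the form \eqref{eq:fail}.

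(a) The entries of $Aw$ are independent with mean $0$ and variance $1$, so $\E\norm{Y_wQ_\lambda^{1/2}}_F^2=\tau(\lambda)$. At $\lambda_-$ and $\lambda_+$, impose relative error at most $\zeta/2$ on the net. The error is a quadratic form in $w$, so it is at most $\zeta$ on the sphere. By monotonicity of $Q_\lambda$, throughout the interval,
\[
(1-2\zeta)\tau\le\norm{Y_wQ_{\lambda_-}^{1/2}}_F^2\le\norm{Y_wQ_\lambda^{1/2}}_F^2\le(1+\zeta)^2\tau\le(1+\eta^2)\tau .
\]

(b) By Lemma~\ref{lem:hankel}, $\E\norm{P_\lambda^{1/2}Y_wQ_\lambda^{1/2}}_F^2\le3m\tau(\lambda)/n$. Choose $K$ so that $3m/n\le\eta^2/16$. At $\lambda_-$, impose that this norm is at most $\frac12\eta\sqrt{\tau(\lambda_-)}$ on the net. It is then at most twice that on the sphere. Throughout the interval, the preceding display gives
\[
\tr(Y_w^TP_\lambda Y_wQ_\lambda)\le\tr(Y_w^TP_{\lambda_-}Y_wQ_{\lambda_-})+\tr\big(Y_w(Q_\lambda-Q_{\lambda_-})Y_w^T\big)\le3\eta^2\tau .
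\]

(c) Write $Q=Q_{\lambda_+}$, $Y=Y_w$, $z=Aw$ and $B_{tt'}=E_t^TE_{t'}Q^{1/2}$. Then $nY^TYQ^{1/2}=\sum_{t,t'}z_tz_{t'}B_{tt'}$ and $\E z_t^4\le C$. Expanding the square and using the Cauchy--Schwarz inequality and \eqref{eq:basic},
\[
n^2\,\E\norm{Y^TYQ^{1/2}}_F^2\le\Big\lVert\sum_tB_{tt}\Big\rVert_F^2+C\sum_{t,t'}\norm{B_{tt'}}_F^2=(n^2+Cmn)\tr Q .
\]
Let $\Pi$ project onto the left singular vectors of $YQ^{1/2}$ with singular values above $h$. Then $(I-\Pi)Y$ lies in the convex set $\mathcal K=\{Y':\norm{Y'Q^{1/2}}\le h\}$. Also $\Pi\preceq h^{-2}YQY^T$, so $\norm{\Pi Y}_F\le\norm{Y^TYQ^{1/2}}_F/h$. The Frobenius distance from $Y$ to $\mathcal K$ therefore has second moment at most $CT_j/h^2$. This distance is convex and $1$-Lipschitz. Take $h=C_1/(2\eta)$ with $C_1$ large, and impose that the distance is at most $\frac12\eta\sqrt{T_j}$ on the net. Every unit vector lies in twice the convex hull of the net, so every $Y_w$ is within $\eta\sqrt{T_j}$ of $2\mathcal K$. Since $Q_\lambda\preceq Q$, this proves (c).

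(d) The singular vectors of $\Phi_\lambda$ can be taken independent of $\lambda$. Its singular values are $\sqrt{q_i(1-q_i)}$, where $q_i$ are the eigenvalues of $Q_\lambda$. Hence
\[
\norm{\Phi_\lambda}_F^2\le\tau(\lambda),\qquad\norm{\Phi_\lambda-\Phi_\mu}_F^2\le|\tau(\lambda)-\tau(\mu)| .
\]
For a fixed matrix $\Psi$, the variable $\ip{Y_w}{\Psi}$ is sub-Gaussian with parameter $\alpha\sqrt{m/n}\,\norm\Psi_F$. The entropy integral of our interval for the metric $|\tau(\lambda)-\tau(\mu)|^{1/2}$ is at most $C\sqrt{T_j}$. Dudley's tail bound \cite[Theorem~8.1.6]{Vershynin} gives
\[
\sup_{\lambda_-\le\lambda\le\lambda_+}|\ip{Y_w}{\Phi_\lambda}|\le C(1+y)\sqrt{mT_j/n}
\]
with probability at least $1-Ce^{-y^2}$. Take $y=c\eta\rho\sqrt{nT_j/m}$, which exceeds $1$ for large $D$. For small $c$ the bound is at most $\eta\rho T_j/2$ on the net, and (d) follows by linearity in $w$.
\end{proof}

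\begin{lemma}\label{lem:step}
Fix $\eta$ to be a small enough absolute constant, and suppose that (a)--(d) hold. If
\begin{equation}\label{eq:inv}
\tau(\lambda_k)\ge T\qquad\text{and}\qquad n|\theta_0-\theta^{(k)}|^2\le\rho^2\lambda_k,
\end{equation}
then $\frac12\tau(\lambda_k)\le\lambda_k\tr R_k\le2\tau(\lambda_k)$, and the update \eqref{eq:update} satisfies $n|\theta_0-\theta^{(k+1)}|^2\le\rho^2\lambda_k/2$.
\end{lemma}
\begin{proof}
After dividing $v$, $\theta_0$ and $\theta^{(k)}$ by $\sqrt{\lambda_k}$, we may assume $\lambda_k=1$. For a matrix $X$ write $R_X=(X^TX+I)^{-1}$ and $\Phi(X)=XR_X$. Let $R=R_U=Q_1$ and $\tau=\tr R$. Put $\Delta=\theta_0-\theta^{(k)}$, $Z=H(A\Delta)$ and $X=X_k=U+Z$. By (c),
\[
Z=Z'+Z'',\qquad\norm{Z'R^{1/2}}\le\eta,\qquad\norm{Z''}_F\le\eta\rho\sqrt\tau .
\]
Let $X'=U+Z'$, $\tilde U=UR^{1/2}$, $\tilde Z=Z'R^{1/2}$ and $S=\tilde U^T\tilde Z+\tilde Z^T\tilde U+\tilde Z^T\tilde Z$. We have $\norm{\tilde U}\le1$. By (a) and (b), $\norm{\tilde Z}_F\le2\rho\sqrt\tau$ and $\norm{\tilde U^T\tilde Z}_F\le3\eta\rho\sqrt\tau$. Hence $\norm S\le3\eta$ and $\norm S_F\le8\eta\rho\sqrt\tau$. Moreover,
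\begin{equation}\label{eq:factor}
R_{X'}=\big[R^{1/2}(I+S)^{-1}\big]R^{1/2},\qquad\Phi(X')=\big[(\tilde U+\tilde Z)(I+S)^{-1}\big]R^{1/2},
\end{equation}
and both brackets have spectral norm at most $2$.

The first identity gives $\tr R_{X'}=(1+O(\eta))\tau$. The vector of singular values is $1$-Lipschitz for the Frobenius norm, and $\sigma\mapsto(1+\sigma^2)^{-1/2}$ is $1$-Lipschitz. Thus $|\sqrt{\tr R_X}-\sqrt{\tr R_{X'}}|\le\norm{Z''}_F$, and
\begin{equation}\label{eq:trace}
\tr R_X=(1+O(\eta))\tau .
\end{equation}
All implied constants in this proof are absolute, so the first claim follows.

For the second claim we use the identities
\begin{align*}
\Phi(X')&=\Phi(U)+Z'R-(\tilde U+\tilde Z)(I+S)^{-1}SR^{1/2},\\
\Phi(X)-\Phi(X')&=(I+XX^T)^{-1}Z''R_{X'}-\Phi(X)(Z'')^T\Phi(X').
\end{align*}
The latter is checked by multiplying by $I+XX^T$ on the left and by $R_{X'}^{-1}$ on the right. Together with \eqref{eq:factor} and $\norm{\Phi(X)}\le1$, they give
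\[
\Phi(X)=\Phi(U)+ZR+\Xi R^{1/2},\qquad\norm\Xi_F\le2\norm S_F+5\norm{Z''}_F\le21\eta\rho\sqrt\tau .
\]
Pair this with $Y_w$ for a unit vector $w$. Apply (d) to the first term, the polarized form of (a) to the second, and (a) with the Cauchy--Schwarz inequality to the third. We obtain
\[
\ip{Y_w}{\Phi(X)}=\tau\sqrt n\,w^T\Delta+O(\eta\rho\tau).
\]
By \eqref{eq:update} and \eqref{eq:trace},
\[
\sqrt n\,w^T(\theta_0-\theta^{(k+1)})=\sqrt n\,w^T\Delta-\frac{\ip{Y_w}{\Phi(X)}}{\tr R_X}=O(\eta\rho).
\]
For small $\eta$ this is at most $\rho/2$ for every $w$.
\end{proof}

\begin{lemma}\label{lem:path}
For every fixed $v$ and $\theta_0$, with probability at least $1-e^{-\ell}$, the output $\tilde\theta$ of the basic iteration satisfies
\[
|\tilde\theta-\theta_0|^2\le\frac{8T\lambda}{n\,\tau(\lambda)}\qquad\text{for every }\lambda>0\text{ with }\tau(\lambda)\ge8T .
\]
\end{lemma}
\begin{proof}
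We may assume that such a $\lambda$ exists. Then $m\ge8T$, so $M\ge8D(p+\ell)$. The function $A\mapsto|A\theta_0+v|$ is convex and $|\theta_0|$-Lipschitz, with second moment $M|\theta_0|^2+|v|^2$. By \eqref{eq:conc}, we have $4|x|^2\ge M|\theta_0|^2+|v|^2$ except with probability $Ce^{-cM}$. This is at most $e^{-\ell}/2$ for large $D$. Work on this event and on that of Lemma~\ref{lem:design}.

If $x=0$, then $\theta_0=0$ and the output is exact. Otherwise $n|\theta_0|^2\le\rho^2\lambda_0$. Also $\tr G\le m|v|^2\le m\lambda_0$, so Jensen's inequality gives $\tau(\lambda_0)\ge m/2\ge T$. Thus \eqref{eq:inv} holds at $k=0$. If it holds at $k$ and the iteration continues, Lemma~\ref{lem:step} gives $\tau(\lambda_k)\ge2T$. Then $\tau(\lambda_k/2)\ge T$, and \eqref{eq:inv} holds at $k+1$.

If the iteration never stops, it converges to $\theta_0$. If it stops at step $k$, then $\tau(\lambda_k)<8T\le\tau(\lambda)$, so $\lambda_k<\lambda$. Since $\tau(\lambda)/\lambda$ is nonincreasing, $\lambda_k\le8T\lambda/\tau(\lambda)$. Now use \eqref{eq:inv}.
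\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
By Lemma~\ref{lem:noise} and Markov's inequality, $\tau(ns)\ge d_m(s)/4$ except with probability $e^{-d_m(s)/16}$. Apply Lemma~\ref{lem:path} conditionally on the noise and the parameter. If $d_m(s)\ge32D(p+\ell)$, then with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:l2}
|\tilde\theta-\theta_0|^2\le32D(p+\ell)\,\frac{s}{d_m(s)}\le s .
\end{equation}
This argument allows the parameter to depend on the noise, provided the pair is independent of the design.

Apply \eqref{eq:l2} to the first half. Let $\Delta=\theta_0-\tilde\theta$ if $|\theta_0-\tilde\theta|^2\le s$, and $\Delta=0$ otherwise. Let $a^{(1)},\dots,a^{(p)}$ and $v'$ be the columns and the noise of the second half. Except with probability $2e^{-\ell}$, the response in the second stage equals, for every $i$,
\[
a^{(i)}\Delta_i+v^{(i)},\qquad\text{where }v^{(i)}=v'+\sum_{j\ne i}a^{(j)}\Delta_j .
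\]
The pair $(\Delta_i,v^{(i)})$ is independent of $a^{(i)}$. Condition on $v$ and on the first half of $A$, and use that the entries of $A$ are $\alpha$-sub-Gaussian. This shows that $v^{(i)}$ satisfies A3 with $\Sigma_k+\alpha^2sI$. This change divides $d_m(s)$ by at most $1+\alpha^2$. So \eqref{eq:l2} in dimension one gives
\[
|\hat\theta_i-\theta_{0,i}|^2\le32D(1+\alpha^2)(1+\ell)\,s/d_m(s),
\]
with a further failure probability of $2e^{-\ell}$ for each $i$. Finally, $2(p+1)e^{-\ell}=\eps$ and $1\le\ell\le2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1 and 3 prove (ii). Part (i) follows from (ii) when $L\le\beta_0p$ and from Steps 2 and 4 when $L>\beta_0p$. Here $\beta_0\ge2$ is an absolute constant chosen in Step 4.

\medskip\noindent\emph{Step 1: upper bound for $L\le\beta p$.}
If $m\ge jN(r,\eps)$, then \eqref{eq:super} gives $d_m(\kappa)\ge jp\ge j(p+L)/(1+\beta)$. For large $j$, Theorem~\ref{thm:iter} applies with $s=\kappa$. It bounds the squared error by $CL\kappa/d_m(\kappa)\le C(1+\beta)r^2/j\le r^2$.

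\medskip\noindent\emph{Step 2: upper bound for Gaussian $A$ and $L\ge p$.}
We use the determinant estimator, for which $n\ge13m$. Note that $\kappa\le2r^2$. Let $m\ge jN(r,\eps)$ with $j\ge64$. There is $s<\kappa$ with $d_m(s)\ge jp$ and $J_m(s,\kappa)\ge jL$. We may assume $s\ge\kappa e^{-L}$, since otherwise both inequalities also hold at $\kappa e^{-L}$. Put $s_1=s/4\ge2s_*$. As $d_m(y/4)\ge d_m(y)/4$, we have $d_m(s_1)\ge jp/4$ and $J_m(s_1,\kappa/4)\ge jL/4$. Averaging the two resulting lower bounds on $J_m$ gives
\begin{equation}\label{eq:J}
J_m(s_1,y)\ge\tfrac j8\big(L+p\log(y/s_1)\big)\qquad\text{for }y\ge\kappa/4 .
\end{equation}
Under $\pi$, the vector $\Delta=\theta_0-\theta$ has density proportional to
\[
\psi(\Delta)=\exp\big(-\tfrac14[F_{s_*}(v+A\Delta)-F_{s_1}(v)]\big).
\]
Let $\mathcal B=\{\Delta:|\Delta|^2\le s_1/4\}$, with volume $|\mathcal B|$. For $|\Delta|>r$, Lemma~\ref{lem:smooth} conditionally on $v$, followed by Lemma~\ref{lem:noise}, gives $\E\psi(\Delta)\le\exp(-J_m(s_1,|\Delta|^2/2)/8)$. By \eqref{eq:J},
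\begin{equation}\label{eq:num}
\E\int_{|\Delta|>r}\psi\le e^{-jL/64}\int_{|\Delta|^2>2s_1}\Big(\frac{|\Delta|^2}{2s_1}\Big)^{-p}d\Delta=e^{-jL/64}\,8^{p/2}\,|\mathcal B| .
\end{equation}
In particular, $\psi$ is almost surely integrable.

To bound $\int\psi$ from below, let $W=(pn)^{-1}\sum_iH(Ae_i)^TH(Ae_i)$ and $Q=s_1(\hat G+s_1I)^{-1}$. The average over $\Delta\in\mathcal B$ of $H(v+A\Delta)^TH(v+A\Delta)/n$ is at most $\hat G+s_1W/4$. The tangent bound for $\log\det$ at $\hat G+s_1I$ then gives
\[
\frac1{|\mathcal B|}\int_{\mathcal B}\big[F_{s_*}(v+A\Delta)-F_{s_1}(v)\big]\,d\Delta\le\chi:=\tfrac14\tr QW-\tfrac12\tr Q .
\]
Here $0\preceq Q\preceq I$, and $W$ is an average of matrices $gg^T$ with $g\sim\mathcal N(0,I_m)$ independent of $Q$. The computation \eqref{eq:quad} gives $\E e^\chi\le1$. So $\chi\le\log(2/\eps)$ with probability at least $1-\eps/2$. In that case Jensen's inequality gives $\int\psi\ge(\eps/2)^{1/4}|\mathcal B|$. Apply Markov's inequality to \eqref{eq:num}. With probability at least $1-\eps$,
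\[
\pi\big(|\theta-\theta_0|>r\big)\le(2/\eps)^{5/4}\,8^{p/2}\,e^{-jL/64}<\tfrac12
\]
when $j$ is a large absolute constant. Every coordinate median is then within $r$ of the true value.

\medskip\noindent\emph{Step 3: lower bound for every design in A1.}
Let $k=N^*(r,\eps)$ and $v\sim\mathcal N(0,\Sigma_k)$. Let $(\sigma_i,b_i)$ be orthonormal eigenpairs of $\Sigma_k$. For a level $s$ with $d_k(s)\le p/8$, define
\[
\Pi=\sum_{\sigma_i\le s}b_ib_i^T,\qquad\Omega=\sum_{\sigma_i>s}\sigma_i^{-1}b_ib_i^T,\qquad\mathcal T_0=\ker(\Pi A).
\]
The rank of $\Pi$ is at most $2d_k(s)$, so $\dim\mathcal T_0\ge3p/4$. Also $\tr\Omega\le2d_k(s)/s$.

Suppose that a subspace $\mathcal T\subseteq\mathcal T_0$ and a number $\nu\in(0,\infty]$, both functions of $A$, satisfy $w^TA^T\Omega Aw\le|w|^2/\nu^2$ on $\mathcal T$. Let $\Pi_{\mathcal T}$ be the projector onto $\mathcal T$, and let $g\sim\mathcal N(0,I_p)$ be independent of $A$. We claim that
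\begin{equation}\label{eq:genie}
\eps\ge\PP\big(\norm{\Pi_{\mathcal T}g}_\infty>r/\nu\big).
\end{equation}
Draw $\theta_0\sim\mathcal N(0,\gamma I)$ and reveal its projection onto $\mathcal T^\perp$ to the estimator. The posterior is Gaussian, with covariance at least $(\nu^{-2}+\gamma^{-1})^{-1}\Pi_{\mathcal T}$. By Anderson's inequality \cite{Anderson}, translating a symmetric convex set cannot increase its centered Gaussian measure, and neither can enlarging the covariance. Applying this to the cube and letting $\gamma\to\infty$ proves \eqref{eq:genie}.

Take $s=r^2p/L$, and suppose that $d=d_k(s)\le p/8$. With probability at least $1/2$, $\tr A^T\Omega A\le4pd/s$. In that case at most $p/4$ eigenvalues of $A^T\Omega A$ exceed $16d/s$, so we can choose $\dim\mathcal T\ge p/2$ and $\nu^2=s/(16d)$. Otherwise take $\mathcal T=\{0\}$.

The geometric Brascamp--Lieb inequality \cite{Ball} states that, for unit vectors $u_i$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^T=\Pi_{\mathcal T}$, and functions $f_i\ge0$,
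\[
\E\prod_if_i(u_i^Tg)^{c_i}\le\prod_i\big(\E f_i(g_1)\big)^{c_i}.
\]
Use $c_i=|\Pi_{\mathcal T}e_i|^2$, $u_i=\Pi_{\mathcal T}e_i/\sqrt{c_i}$ and indicator functions of intervals. When $\dim\mathcal T\ge p/2$, the indices with $c_i\ge1/4$ have total weight at least $p/4$. With $y=2r/\nu$, \eqref{eq:genie} therefore yields $1-2\eps\le\PP(|g_1|\le y)^{p/4}$, and so
\[
\PP(|g_1|\le y)\ge e^{-16\eps/p}\ge e^{-4}.
\]
This implies $y\ge c$. Since $\PP(|g_1|>y)\ge ce^{-y^2}$, it also implies $y^2\ge L-C$. Hence $y^2\ge cL$. But $y^2=64Ld/p$, so in all cases
\begin{equation}\label{eq:dlow}
d_k(r^2p/L)\ge c_0p
\end{equation}
for an absolute constant $c_0\le1/8$. If $L\le\beta p$, then also
\[
J_k(r^2p/L,\kappa)\ge c_0p\log(1+L/p)\ge c_0L/(1+\beta).
\]
By \eqref{eq:super}, $N(r,\eps)\le\lceil(1+\beta)/c_0\rceil k$.

\medskip\noindent\emph{Step 4: lower bound for Gaussian $A$ and $L>\beta_0p$.}
By \eqref{eq:super}, it suffices to find $s<\kappa$ with $d_k(s)\ge c_0p$ and $J_k(s,\kappa)\ge cL$. If $d_k\ge c_0p$ everywhere, take $s=\kappa e^{-L}$. Otherwise, \eqref{eq:dlow} and continuity give $s<\kappa$ with $d_k(s)=c_0p$. Define $\Pi,\Omega,\mathcal T_0$ at this level.

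Some diagonal entry of $\Pi_{\mathcal T_0}$ is at least $3/4$. So $\mathcal T_0$ contains a unit vector $w$, chosen as a function of $\Pi A$, with $\norm w_\infty^2\ge3/4$. Since $(I-\Pi)A$ is independent of $\Pi A$, the variable $\nu^{-2}:=w^TA^T\Omega Aw$ has the law of $\sum_{\sigma_i>s}z_i^2/\sigma_i$, with independent standard Gaussian $z_i$. Applying \eqref{eq:genie} to $\mathcal T=\R w$ and using $r^2\le\kappa$,
\[
\eps\ge c\,\E\exp\Big(-\frac{4r^2}{3\nu^2}\Big)=c\prod_{\sigma_i>s}\Big(1+\frac{8r^2}{3\sigma_i}\Big)^{-1/2}\ge c\prod_{\sigma_i>s}\Big(1+\frac\kappa{\sigma_i}\Big)^{-3/2}.
\]
For $\sigma_i>s$ we have $\log(1+\kappa/\sigma_i)\le\log\frac{\sigma_i+\kappa}{\sigma_i+s}+\frac{2s}{\sigma_i+s}$. Also $\log(1/\eps)=L-\log p\ge L/2$. Therefore
\[
L/2\le C+\tfrac32J_k(s,\kappa)+3c_0p .
\]
For a large absolute constant $\beta_0$, this gives $J_k(s,\kappa)\ge L/6$.
\end{proof}

\section{Examples}
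\emph{Martingale differences.} For $\Sigma_k=\delta^2I$, take $s=\delta^2$ in Theorem~\ref{thm:iter}. Then $C(p+L+\delta^2L/r^2)$ samples suffice. This is the dependence on $r$ and $\eps$ given in \cite{KL} for least squares.

\medskip\noindent\emph{Filtered interference.} The application that motivates \cite{KL} is a bounded interferer seen through an unknown finite impulse response. Take independent symbols $\xi_t=\pm1$ of mean zero and $v_t=\xi_t-\xi_{t-1}$. The eigenvalues of $\Sigma_k$ are $4\sin^2\frac{\pi i}{2(k+1)}$, so $d_k(s)\le Ck\sqrt s$, with a matching lower bound for $k^{-2}\le s\le1$. If $L\le\beta p$ and $\kappa\le1$, then \eqref{eq:simple} gives
\[
N(r,\eps)\asymp\frac{\sqrt{pL}}{r}.
\]
The iterative estimator attains this without knowing the filter. The coordinates of the least squares estimator have variance about $2/N$, so its sample size grows as $1/r^2$.

\medskip\noindent\emph{Sinusoidal interference.} Let $v$ be a sum of at most $m/4$ real sinusoids with arbitrary amplitudes and frequencies. Then $H(v)$ has rank at most $m/2$, and $\tau(\lambda)\ge m/2$ for all $\lambda$. If $n\ge16D(p+\ell)$, letting $\lambda\to0$ in Lemma~\ref{lem:path} shows that the basic iteration recovers $\theta_0$ exactly with probability at least $1-e^{-\ell}$. The number of interferers may be proportional to the record length, and no frequency separation is needed.

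\medskip\noindent\emph{A constant regressor.} Some assumption on the design is necessary, even for estimating a mean.

\begin{prop}
Let $p=1$ and $A=(1,\dots,1)^T$. There is an absolute constant $\eps_0>0$ with the following property. For every $N$ and $\eps$ there are two stationary Gaussian noises, each with $N^*(1/3,\eps)\le3$, such that every estimator based on $N$ samples has $\sup_{\theta_0}\PP(|\hat\theta-\theta_0|>1/3)\ge\eps_0$ under one of them.
\end{prop}
\begin{proof}
For $j\in\{1,2\}$ and small $\omega>0$, let $v_t=\xi\cos(j\omega t)+\xi'\sin(j\omega t)+\omega^{5/2}w_t$, where $\xi,\xi',w_t$ are independent standard Gaussians. If $j$ is known, the estimator $(x_1-2x_2\cos j\omega+x_3)/(2-2\cos j\omega)$ is unbiased with variance $O(\omega)$. So $N^*(1/3,\eps)\le3$ for small $\omega$.

Now draw $\theta_0\sim\mathcal N(0,1)$ and put $y=(\theta_0+\xi,\ j\xi',\ j^2\xi)$. Then
\[
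x_t=y_1+\omega t\,y_2-\tfrac12\omega^2t^2y_3+\omega^{5/2}w_t+O\big(N^3\omega^3(|\xi|+|\xi'|)\big).
\]
As $\omega\to0$, dropping the last term changes the law of $(y,x)$ by $o(1)$ in total variation. Once it is dropped, the law of $x$ given $y$ does not depend on $j$. On $[1,2]^3$, both densities of $y$ exceed an absolute constant $c_1>0$, and the two values of $\theta_0=y_1-y_3/j^2$ differ by at least $3/4$. No estimate is within $1/3$ of both. The two failure probabilities thus sum to at least $c_1-o(1)$, and we take $\eps_0=c_1/3$.
\end{proof}

\section{Concluding remarks}
With Gaussian training, the number of samples needed for a given $L_\infty$ accuracy and confidence under any stationary Gaussian noise is given by \eqref{eq:N}, up to an absolute constant, whether or not the covariance is known. For $\log(1/\eps)=O(p)$, the iteration \eqref{eq:update} attains this number, with bounded training as well. The constants in our proofs are large, and we have not optimized them or tested the estimators numerically. For $\log(1/\eps)\gg p$, the comparison with the oracle is proved only for Gaussian training and without a fast algorithm. Toeplitz mixing matrices, which arise when the unknown parameter is itself an impulse response, are not covered by A1 and remain open.

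\end{document}
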